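# Learning the Activation Function Gains Exactly Half a Derivative in Random Feature Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random feature model with a learnable activation function (RFLAF) freezes its Gaussian first layer and trains only the output weights and one shared univariate function. It outperforms fixed activations in experiments, but its known guarantees concern global minimizers and show no advantage over a single well-chosen kernel. We determine the size of this advantage and prove that gradient descent obtains it. Consider the target class for which RFLAF was introduced, with inputs in $\mathbb R^d$, $d\ge2$, whose norms lie between two positive constants. The minimax squared error is of order $n^{-(d+4)/(2d+4)}$. With a basis of complex powers of the ReLU and $o(n)$ random features, every stationary point of a constrained ridge objective attains this rate, for every input distribution. The best rate of any linear estimator, and hence of ridge regression with any fixed activation or kernel, is exactly $n^{-(d+3)/(2d+3)}$. A search over fixed activations needs $\exp(n^{\Omega(1)})$ candidates to close the gap. The two rates differ by half a derivative of smoothness. The same gap holds for approximation with a given number of parameters, and for smoother activations and weight functions. It disappears when the inputs are uniform on a sphere.

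## 1 INTRODUCTION

Random feature models replace the training of a hidden layer by sampling (Rahimi and Recht, 2007). Learning then reduces to linear regression, but the kernel is chosen before any labels are seen. Ma et al. (2024) proposed to recover some adaptivity by training the activation as well. Their model, RFLAF, is
$$
x\mapsto\sum_{m=1}^M\sum_{k=1}^N a_kB_k(w_m^\top x)\,v_m,\qquad w_m\sim\mathcal N(0,I_d),
$$
where the basis functions $B_k$ and the weights $w_m$ are fixed, and $a$ and $v$ are trained. The targets are the functions $\mathbb E_w[\sigma(w^\top x)v(w)]$ in which both $\sigma$ and $v(\cdot)$ are unknown and Lipschitz.

The premise of the model is that learning $\sigma$ achieves something that fixing it cannot. Existing theory does not establish this. For the squared loss, the best available excess risk is $\widetilde O(n^{-1/3})$, and the sharp rate was left open (Ma et al., 2025). That bound is slower than the usual rate of kernel ridge regression, and it applies only to a global minimizer of a nonconvex objective.

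This paper proves the premise in a sharp form. Suppose that $\sigma$ has $\alpha$ derivatives and $v(\cdot)$ has $\beta$ derivatives, and put $s=\alpha+\beta+d/2$. The Lipschitz class corresponds to $2s=d+4$. Table 1 gives the optimal rates.

*Table 1: Optimal worst-case rates for inputs with a density bounded above and below on a spherical shell.*

| | Fixed features | Learned activation |
|---|---|---|
| $L^2$ error with $O(M)$ parameters | $M^{-(s-1/2)/d}$ | $M^{-s/d}$, up to logarithms |
| Squared error with $n$ samples | $n^{-(2s-1)/(2s-1+d)}$ | $n^{-2s/(2s+d)}$ |

We make three contributions.

- We give a basis for which a single shared activation realizes the unit ball of a Banach space with an $\ell_1$ structure. A multiple of this ball contains the whole target class (Section 3).
- We prove matching upper and lower approximation rates for learned and for fixed features (Section 4).
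- We prove that all stationary points of the training problem are minimax optimal, so projected gradient descent succeeds in polynomial time. No linear estimator attains this rate, even when an oracle selects it from a very large family (Section 5).

Section 2 defines the setting, and Section 6 discusses the scope of the results. All proofs are in the appendices.

### 1.1 Related Work

**Random Features and Learnable Activations.** For a fixed activation, sharp sample and feature counts are known (Caponnetto and De Vito, 2007; Rudi and Rosasco, 2017; Bach, 2017b; Avron et al., 2017). Wang and Bento (2023) and Demir and Doğan (2024) optimize the activation in a proportional asymptotic regime. The closest works are Ma et al. (2024, 2025). The second introduces reweighted features and the norm-constrained ridge objective that we use. Their guarantees are upper bounds for global minimizers. Wang et al. (2026) show that learned combinations from a finite dictionary of activations represent more functions at a given width than any one member of the dictionary. Our separation concerns rates and holds against all fixed features.

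**Separations from Linear Methods.** Linear estimators are suboptimal on bodies of $\ell_1$ type (Donoho et al., 1990). Separations between neural networks and linear methods appear in Barron (1993), Yehudai and Shamir (2019), Hayakawa and Suzuki (2020) and Ghorbani et al. (2021). There the network adapts its hidden weights to the target, whereas here they remain Gaussian. Approximation by the best of several subspaces was formalized by Temlyakov (1998).

**Kernel Learning.** The link between learning kernel weights and a group $\ell_1$ penalty is classical (Bach et al., 2004). Product parametrizations of such penalties have benign landscapes (Hoff, 2017; Poon and Peyré, 2021), and Li and Lin (2025) prove gains from training the eigenvalues of a kernel. In those models each group has its own coefficients. In RFLAF all basis functions share one output vector, so the coefficient matrix $av^\top$ has rank one at every width. We show that the random *lengths* of the Gaussian weights remove this obstruction.

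## 2 PRELIMINARIES

### 2.1 Target Functions and Data

Fix integers $d\ge2$ and $\alpha,\beta\ge1$, and a number $\rho_0\in(0,1)$. Put
$$
r=\alpha+\beta,\qquad s=r+d/2,\qquad \Omega=\{x\in\mathbb R^d:\rho_0\le|x|\le1\}.
$$
The class $\mathcal F$ consists of the functions $f(x)=\mathbb E_{w\sim\mathcal N(0,I_d)}[\sigma(w^\top x)v(w)]$ on $\Omega$ for which:

- $\sigma$ is supported in $[-2,2]$, and $\sigma^{(\alpha-1)}$ is $1$-Lipschitz;
- the partial derivatives of $v$ of order $\beta-1$ are $1$-Lipschitz, and those of order at most $\beta-1$ are bounded by $1$ at the origin.

For $\alpha=\beta=1$ this is the class $\mathcal F_{\mathcal K}$ of Ma et al. (2024), with $\mathcal K=[-2,2]$ and the constants in their bounds normalized.

We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$, where all $x_i\sim P$ and $\xi_i\sim\mathcal N(0,1)$ are independent. Here $P$ is a probability measure on $\Omega$. We call $P$ *regular* if its Lebesgue density on $\Omega$ lies between two positive constants.

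An estimator is *linear* if it has the form $\hat f=F_0+\sum_i y_iF_i$. The functions $F_i\in L^2(P)$ may depend on $x_1,\dots,x_n$ and on auxiliary randomness. This includes ridge regression, and gradient descent on the squared loss with a fixed schedule, for any fixed kernel or random features of any width.

We write $\|\cdot\|_P$ for the $L^2(P)$ norm, $\langle g,h\rangle_n=n^{-1}\sum_ig_ih_i$, and $\|h\|_n^2=\langle h,h\rangle_n$. In the last two expressions, functions are identified with their values on the sample. The unit sphere $\mathbb S$ carries its uniform probability measure, and $\hat x=x/|x|$. Positive constants $c,C$ may change from line to line. They depend only on $d,\alpha,\beta,\rho_0$, and on the density bounds when $P$ is assumed regular.

### 2.2 Parametrization of the Activation

Let $b=r-\frac14$, $\omega=\pi/\log(1/\rho_0)$ and $z_k=b+i\omega k$. We use the basis
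$$
B_k(t)=k^{-r}\operatorname{Re}t_+^{z_k}=k^{-r}t^b\cos(\omega k\log t)\,\mathbf 1_{t>0},\qquad k\ge1.
$$
Rescaling the argument of $B_k$ changes only its amplitude and phase. To record the phase, let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and define
$$
\zeta(w)=(\varphi,\theta)=(\omega\log|w|,\ w/|w|)\in\mathbb T\times\mathbb S .
$$
Let $\mu$ be the uniform probability measure on $\mathbb T\times\mathbb S$. For Gaussian $w$, the point $\zeta(w)$ has a density $p(\varphi)$ with respect to $\mu$. This density is the periodization of a positive continuous function, so $p\ge p_0>0$. Define
$$
\psi_k(x,\zeta)=k^{-r}\operatorname{Re}\big[e^{ik\varphi}(\theta^\top x)_+^{z_k}\big],\qquad
\phi_k(x,w)=\frac{B_k(w^\top x)}{|w|^b\sqrt{p(\varphi)}}=\frac{\psi_k(x,\zeta(w))}{\sqrt{p(\varphi)}},
$$
and write $\psi_a=\sum_ka_k\psi_k$. Our model is
$$
f_{a,v}(x)=\frac1{\sqrt M}\sum_{m=1}^M\sum_{k=1}^Na_k\phi_k(x,w_m)v_m,\qquad w_m\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).\tag{1}
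$$
This is an RFLAF in which each output weight is rescaled by a known function of $|w_m|$. The rescaling affects the ridge penalty but not the represented functions. Integration over $\varphi$ gives the first of the following two properties, and $r\ge2$ gives the second:
$$
\mathbb E_w[\phi_k(x,w)\phi_l(x',w)]=0\quad(k\ne l),\qquad \sum_k\phi_k(x,w)^2\le C .\tag{2}
$$
In particular, $\|f_{a,v}\|_\infty\le C|a||v|$.

## 3 THE FUNCTION SPACE OF A LEARNABLE ACTIVATION

We begin with a single basis function. For $\operatorname{Re}z>0$ and complex $g\in L^2(\mathbb S)$, let
$$
\Lambda(z)g(\hat x)=\int_{\mathbb S}(\theta^\top\hat x)_+^z\,g(\theta)\,d\theta .
$$
This operator acts on spherical harmonics of degree $\ell$ as a scalar $\Lambda_\ell(z)$. Formulas for these scalars are classical (see Rubin, 2015, and, for integer powers, Bach, 2017a). We need an estimate that is uniform in the imaginary part of $z$. Write $\langle\tau\rangle=1+|\tau|$.

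**Lemma 3.1.** *Fix a noninteger $b'>0$. Uniformly in $\tau\in\mathbb R$ and $\ell\ge0$,*
$$
|\Lambda_\ell(b'+i\tau)|\asymp\langle\tau\rangle^{b'+1/2}(\langle\tau\rangle+\ell)^{-b'-d/2}.
$$
*In particular,*
$$
k^{-r}|\Lambda_\ell(z_k)|\asymp k^{1/4}(k+\ell)^{-s+1/4}.\tag{3}
$$

The functions generated by $B_k$ are
$$
\mathcal S_kg(x)=k^{-r}\operatorname{Re}\big[|x|^{z_k}\Lambda(z_k)g(\hat x)\big],\qquad \|\mathcal S_kg\|_\infty\le k^{-r}\|g\| .
$$
Indeed, the weight function $V_{k,g}(\zeta)=2\operatorname{Re}[e^{-ik\varphi}g(\theta)]$ satisfies
$$
\int\psi_l(x,\zeta)V_{k,g}(\zeta)\,d\mu(\zeta)=\mathbf 1_{k=l}\,\mathcal S_kg(x),\qquad\|V_{k,g}\|_{L^2(\mu)}^2=2\|g\|^2.\tag{4}
$$
Taking infima over all representations $f=\sum_{k\ge1}\mathcal S_kg_k$ on $\Omega$, define
$$
\|f\|_{\mathcal B}=\inf\sum_k\|g_k\|,\qquad \|f\|_{\mathcal H}=\inf\Big(\sum_k\|g_k\|^2\Big)^{1/2}.
$$
By (4), $\mathcal H$ is the reproducing kernel Hilbert space of the fixed activation $\sum_kB_k$, up to a factor $\sqrt2$ in the norm.

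The space $\mathcal B$ describes what one *learned* activation represents. Given $f=\sum_k\mathcal S_kg_k$, set $a_k=\|g_k\|^{1/2}$ and $V=\sum_{k:a_k>0}V_{k,g_k}/a_k$. Then
$$
f=\int\psi_a(\cdot,\zeta)V(\zeta)\,d\mu(\zeta),\qquad |a|^2=\tfrac12\|V\|^2=\sum_k\|g_k\|.\tag{5}
$$
Conversely, (4) and Cauchy–Schwarz show that every such integral has $\mathcal B$-norm at most $|a|\|V\|/\sqrt2$. The infinite-width model class is therefore convex, although its parametrization is bilinear.

**Theorem 3.2.** *Every $f\in\mathcal F$ satisfies $\|f\|_{\mathcal B}\le C$. Moreover, for every $f\in\mathcal B$,*
$$
c\|f\|_{H^{s-1/2}(\Omega)}\le\|f\|_{\mathcal H}\le\|f\|_{\mathcal B},\qquad \|f\|_{H^{s-1/2}(\mathbb S)}\le C\|f\|_{\mathcal B}.
$$

Here $H^t$ denotes the $L^2$ Sobolev space. The proofs are in Appendix B.

The theorem explains where the half derivative comes from. At frequency $T$ there are about $T$ values of $k$, each carrying about $T^{d-1}$ spherical harmonics. A target can have norm $T^{-(s-1/2)}$ in any one of these blocks, so a linear method must provide for all of them. A target that is spread evenly over all the blocks has norm only $T^{-s}$, because of the $\ell_1$ constraint. A learned activation can select the blocks that are in use.

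## 4 APPROXIMATION WITH LEARNED AND FIXED FEATURES

In this section $P$ is regular. The first result improves the Monte Carlo rate $M^{-1/2}$ of Ma et al. (2024), with plain Gaussian sampling and at most $2M$ trainable parameters.

**Theorem 4.1.** *Let $M\ge2$ and $N=\lceil M^{3/4}\rceil$. For every $f\in\mathcal F$,*
$$
\mathbb E\,\inf_{a,v}\|f-f_{a,v}\|_P\le C\Big(\frac{\log M}M\Big)^{s/d}.
$$
*Conversely, for any $M$ and $N$ and any locally bounded basis functions, some $f\in\mathcal F$ is, with probability at least $1/2$, at distance at least $c(M+N)^{-s/d}$ from the resulting RFLAF class.*

Fixed features lose half a derivative, even if the best of many feature sets is selected after seeing the target.

**Theorem 4.2.** *Let $E_1,\dots,E_J\subset L^2(P)$ be possibly random subspaces of dimension at most $M$, where $\log(2J)\le M^{1/d}$. There is $f\in\mathcal F$ such that, with probability at least $1/2$,*
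$$
\min_{j\le J}\ \inf_{g\in E_j}\|f-g\|_P\ge\frac{c\,M^{-(s-1/2)/d}}{\log^{3/2}(2J)}.
$$

For $J=1$ this is sharp, by the Sobolev embedding in Theorem 3.2 and piecewise polynomial approximation. Appendix C contains both proofs.

## 5 GENERALIZATION OF TRAINED MODELS AND SAMPLE COMPLEXITY

Set
$$
\lambda=n^{-2s/(2s+d)},\qquad N=\lceil\lambda^{-1/(2r)}\rceil,\qquad L(a,v)=\tfrac12\|y-f_{a,v}\|_n^2+\tfrac\lambda2|v|^2 .
$$
As in Ma et al. (2025), we constrain the norm of $a$. We also consider a small lower bound on its coordinates:
$$
\mathcal V=\{(a,v):|a|\le2\},\qquad \mathcal V_+=\{(a,v)\in\mathcal V:\ a_k\ge N^{-1/2}\text{ for all }k\}.
$$
A point of $\mathcal V_+$ is *$\varepsilon$-stationary* if $-\nabla L$ is within distance $\varepsilon$ of the normal cone of $\mathcal V_+$ at that point.

**Theorem 5.1.** *Let $P$ be any distribution on $\Omega$, let $f^*\in\mathcal F$, and let $n\ge C$. In each of the following cases, with probability at least $1-1/n$, the bound*
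$$
\|f_{a,v}-f^*\|_P^2\le C\,n^{-2s/(2s+d)}\tag{6}
$$
*holds simultaneously at all the stated points.*

*(a) If $M\ge CN\lambda^{-1}\log n$, it holds at every $\lambda N^{-1/2}$-stationary point of $L$ on $\mathcal V_+$.*

*(b) If $M\ge C\lambda^{-2}\log n$, it holds at every local minimizer of $L$ on $\mathcal V$.*

The width required in (a) is $o(n)$. For the Lipschitz class in dimension two, $N\asymp n^{3/16}$ basis functions and $M\asymp n^{15/16}\log n$ features give squared error $O(n^{-3/4})$.

**Corollary 5.2.** *In case (a), run projected gradient descent on $\mathcal V_+$ with step size $c\lambda$, from any point with $|v|\le1$. With probability at least $1-1/n$, all but at most $CN\lambda^{-3}$ iterates satisfy (6).*

The rate (6) cannot be improved by any method.

**Theorem 5.3.** *Let $P$ be regular. For every estimator $\hat f$ there is $f^*\in\mathcal F$ such that $\|\hat f-f^*\|_P^2\ge c\,n^{-2s/(2s+d)}$ with probability at least $1/2$. This remains true if the activation of $f^*$ is revealed to the estimator.*

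Linear methods cannot reach it.

**Theorem 5.4.** *Let $P$ be regular, and let $\hat f_1,\dots,\hat f_J$ be linear estimators, where $\log(2J)\le n^{1/(2s-1+d)}$. There is $f^*\in\mathcal F$ such that, with probability at least $1/2$,*
$$
\min_{j\le J}\|\hat f_j-f^*\|_P^2\ge\frac{c\,n^{-(2s-1)/(2s-1+d)}}{\log^3(2J)}.
$$

For $J=1$ this is sharp. By Theorem 3.2, $\mathcal F$ is bounded in $\mathcal H$, and the kernel of $\mathcal H$ has eigenvalues $O(j^{-(2s-1)/d})$. Ridge regression with this kernel therefore attains the rate (Caponnetto and De Vito, 2007). Thus our basis with equal coefficients already gives an optimal fixed kernel, and the further gain in (6) comes from training the coefficients.

The minimum in Theorem 5.4 is taken with knowledge of both the data and the target. It covers every rule for selecting among $J$ combinations of activation, weight distribution and regularization. To match (6), such a search needs
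$$
\log(2J)\ge c\,n^{d/(3(2s+d)(2s+d-1))}.
$$

Finally, the gain relies on variation in the input norm.

**Proposition 5.5.** *If $P$ is uniform on $\mathbb S$, the minimax squared error over $\mathcal F$ is of order $n^{-(2s-1)/(2s+d-2)}$ in probability. Ridge regression with a fixed kernel attains it.*

The proofs are in Appendix D.

## 6 CONCLUSION

With a frozen Gaussian first layer, learning one shared activation improves on the best fixed features by exactly half a derivative. The improvement holds for both approximation and estimation, and projected gradient descent obtains it.

These are statements in fixed dimension. The constants depend on $d$ and $\rho_0$, and the gap between the exponents is of order $1/d$. The training guarantee uses the basis and rescaling of Section 2.2, and we do not prove it for radial basis functions or splines with an unweighted penalty. Theorem 5.4 covers selection among linear methods, but not other nonlinear procedures such as multiple kernel learning. Extending Theorem 5.1 to inputs that approach the origin remains open.

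## A TECHNICAL TOOLS

We use the following standard results.

**Lemma A.1 (Gaussian tails).** *A centered Gaussian vector $Y$ with covariance $\Sigma$ satisfies $\Pr(|Y|\ge\sqrt{\operatorname{tr}\Sigma}+t)\le e^{-t^2/(2\|\Sigma\|)}$. If $Y\sim\mathcal N(0,I_K)$, then $\Pr(|Y-u|^2\le K/2)\le e^{-K/16}$ for every $u$.*

The second statement combines Anderson's inequality with the lower tail bound for $\chi^2_K$.

**Lemma A.2 (Matrix Bernstein; Tropp, 2015).** *Let $\widehat\Sigma$ be the average of $M$ i.i.d. positive semidefinite $K\times K$ matrices with norm at most $R$ and mean $\Sigma$. For $t>0$ and $0<\eta\le1$, except with probability $2Ke^{-Mt\eta^2/(3R)}$,*
$$
\big\|(\Sigma+tI)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+tI)^{-1/2}\big\|\le\eta .
$$

**Lemma A.3 (Wainwright, 2019, Theorem 14.1 and Corollary 14.5).** *Let $\mathcal A:\mathbb R^K\to L^2(P)$ be linear, with singular values $\varsigma_j$. Suppose that $\|\mathcal Au\|_\infty\le R|u|$ and $\sum_j\min(\varsigma_j^2,\lambda)\le Rn\lambda^2$. Then, except with probability $Ce^{-cn\lambda}$,*
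$$
\|\mathcal Au\|_P^2\le2\|\mathcal Au\|_n^2+C\lambda|u|^2\qquad\text{for all }u.
$$
*Here $c$ and $C$ depend only on $R$.*

To obtain this form, note that the image of the unit ball has local Rademacher complexity at most $(\frac2n\sum_j\min(\varsigma_j^2,t^2))^{1/2}\le t\sqrt{2R\lambda}$ at radius $t\ge\sqrt\lambda$. Its critical radius is therefore $O(\sqrt\lambda)$.

**Lemma A.4 (Convex concentration; Talagrand, 1995).** *Let $F_1,\dots,F_m$ be independent random vectors in Euclidean spaces, each of norm at most $R$. Let $\Phi$ be convex and $1$-Lipschitz on the orthogonal sum of these spaces. Then $\Phi(F_1,\dots,F_m)$ exceeds its median by $t$ with probability at most $2e^{-t^2/(16R^2)}$.*

**Lemma A.5 (Varshamov–Gilbert and Fano; see Wainwright, 2019, Chapter 15).** *The cube $\{\pm1\}^K$ contains at least $e^{K/8}$ points at mutual Hamming distance at least $K/4$. If $J\ge16$ regression functions satisfy $4\delta^2\le\|f_i-f_j\|_P^2\le\log J/(2n)$ for $i\neq j$, then every estimator has error at least $\delta$ with probability at least $1/2$ on one of them.*

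**Lemma A.6 (Warren, 1968; Pollack and Roy, 1993).** *A list of $K$ quadratic polynomials in $q\le K$ real variables has at most $(CK/q)^q$ sign patterns in $\{-1,0,1\}^K$, where $C$ is absolute.*

## B DEFERRED PROOFS IN SECTION 3

### B.1 Proof of Lemma 3.1

Let $P_\ell$ be the Gegenbauer polynomial for $\mathbb S$ with $P_\ell(1)=1$. The Funk–Hecke formula gives
$$
\Lambda_\ell(z)=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma(\frac{d-1}2)}\int_0^1t^zP_\ell(t)(1-t^2)^{\frac{d-3}2}dt
=\frac{\Gamma(d/2)\,\Gamma(z+1)}{2^{z+1}\,\Gamma(\frac{z-\ell}2+1)\,\Gamma(\frac{z+\ell+d}2)} .
$$
For $\operatorname{Re}z>\ell$, the second equality follows from Rodrigues' formula, $\ell$ integrations by parts and the duplication formula. It extends to $\operatorname{Re}z>0$ by analyticity.

Let $z=b'+i\tau$ and $u=(\ell-b'+i\tau)/2$. The reflection formula and $|\Gamma(\bar u)|=|\Gamma(u)|$ give
$$
|\Lambda_\ell(z)|\asymp|\Gamma(z+1)|\,|\sin\pi u|\,\frac{|\Gamma(u)|}{|\Gamma(u+b'+d/2)|}.
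$$
By Stirling's formula, $|\Gamma(z+1)|\asymp\langle\tau\rangle^{b'+1/2}e^{-\pi|\tau|/2}$. Since $b'$ is not an integer, $\operatorname{Re}u$ stays at a fixed distance from the integers, so $|\sin\pi u|\asymp e^{\pi|\tau|/2}$. Finally, $u$ lies in the half-plane $\operatorname{Re}u\ge-b'/2$ and stays away from the poles of $\Gamma$. Stirling's formula shows that the last ratio is of order $(1+|u|)^{-b'-d/2}$. Multiplying the three estimates proves the lemma. ∎

### B.2 Proof of Theorem 3.2

Let $D$ be the operator that multiplies spherical harmonics of degree $\ell$ by $\ell$.

**Step 1. Homogeneous functions.** We claim that for $b'\in[0,\alpha]$, $\tau\in\mathbb R$ and continuous complex $G$,
$$
\big\|\operatorname{Re}[\,|x|^{b'+i\tau}G(\hat x)]\big\|_{\mathcal B}\le C\langle\tau\rangle^{-1/4}\big\|(\langle\tau\rangle+D)^{s-1/4}G\big\|.\tag{7}
$$
On $\Omega$, the variable $t=\log|x|$ ranges over $I=[-\pi/\omega,0]$. Take an open interval $I'\supset I$ of length $2\pi/\omega$. Choose $\chi_0\in C_c^\infty(I')$ equal to $1$ on $I$, and $\chi_1\in C_c^\infty(I'\setminus I)$ with integral $1$.

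Put $H(t)=e^{(b'-b+i\tau)t}$. The function $\chi_0H-(\int\chi_0H)\chi_1$ has mean zero and equals $H$ on $I$. Expanding it in a Fourier series on $I'$ and integrating by parts gives
$$
H(t)=\sum_{k\ne0}m_ke^{i\omega kt}\quad(t\in I),\qquad|m_k|\le C\langle\omega k-\tau\rangle^{-s-2}.
$$
For the term involving $\chi_1$, we used $\langle\omega k-\tau\rangle\le\langle\omega k\rangle\langle\tau\rangle$. The function in (7) therefore equals $\sum_{k\ge1}\mathcal S_kg_k$, with
$$
g_k=k^r\Lambda(z_k)^{-1}\big(m_kG+\overline{m_{-k}G}\big).
$$
By (3),
$$
\|g_k\|\le C(|m_k|+|m_{-k}|)\,k^{-1/4}\|(k+D)^{s-1/4}G\|.
$$
For either sign, $k$ and $\langle\tau\rangle$ differ by a factor of at most $C\langle\pm\omega k-\tau\rangle$. Replacing $k$ by $\langle\tau\rangle$ in the last two factors thus costs at most $C\langle\pm\omega k-\tau\rangle^s$. Summing over $k$ proves (7).

**Step 2. Mellin expansion of the activation.** Let $f\in\mathcal F$, and let $u$ be the product of $v$ and the Gaussian density, so that $f(x)=\int\sigma(w^\top x)u(w)\,dw$. All derivatives of $\sigma$ up to order $\alpha$ are bounded by $C$. Write
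$$
\sigma(t)=\sigma_0(t)+\sigma_+(t)+\sigma_-(-t),
$$
where $\sigma_0$ is the Taylor polynomial of degree $\alpha-1$ at zero, and $\sigma_\pm$ vanish on $(-\infty,0]$.

The contribution of $\sigma_0$ to $f$ is a polynomial of degree less than $\alpha$ with bounded coefficients. It has bounded $\mathcal B$-norm by (7). The substitution $w\mapsto-w$ reduces $\sigma_-$ to the case of $\sigma_+$. It remains to treat the contribution $f_+$ of $\sigma_+$.

Put $b'=\alpha-\frac14$. For $t>0$ and $j\le\alpha$ we have $|t^j\sigma_+^{(j)}(t)|\le C\min(t^\alpha,t^{\alpha-1})$. Hence $e^{-b't}\sigma_+(e^t)$ and its first $\alpha$ derivatives are bounded by $Ce^{-|t|/4}$ on $\mathbb R$. Fourier inversion and Plancherel's theorem give
$$
\sigma_+(t)=\int_{\mathbb R}A(\tau)\,t_+^{b'+i\tau}d\tau,\qquad\int\langle\tau\rangle^{2\alpha}|A(\tau)|^2d\tau\le C.\tag{8}
$$
In particular, $A$ is integrable.

**Step 3. Mellin expansion of the weights.** The function $U(t,\theta)=e^{(b'+d)t}u(e^t\theta)$ is bounded in $H^\beta(\mathbb R\times\mathbb S)$. Indeed, its derivatives up to order $\beta$ are at most $Ce^{(b'+d)t}(1+e^t)^Ce^{-e^{2t}/2}$. Let $|\mathbb S|$ be the surface area of the sphere, and put $U_\tau=|\mathbb S|\int e^{i\tau t}U(t,\cdot)\,dt$. Then
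$$
\int\|(\langle\tau\rangle+D)^\beta U_\tau\|^2d\tau\le C.\tag{9}
$$
By Fubini's theorem and polar coordinates,
$$
f_+(x)=\int\operatorname{Re}\big[|x|^{b'+i\tau}A(\tau)\,\Lambda(b'+i\tau)U_\tau(\hat x)\big]\,d\tau .
$$
By (7) and Lemma 3.1, the integrand has $\mathcal B$-norm at most
$$
C|A(\tau)|\langle\tau\rangle^{b'+1/4}\big\|(\langle\tau\rangle+D)^{s-1/4-b'-d/2}U_\tau\big\|
=C|A(\tau)|\langle\tau\rangle^{\alpha}\big\|(\langle\tau\rangle+D)^\beta U_\tau\big\|.
$$
By (8), (9) and Cauchy–Schwarz, the integral of this bound is at most $C$. Integrating the explicit coefficients $g_k$ of Step 1 over $\tau$ gives $\|f_+\|_{\mathcal B}\le C$.

**Step 4. Sobolev embeddings.** By (3), $k^{-r}|\Lambda_\ell(z_k)|\le C(k+\ell)^{-(s-1/2)}$. Thus
$$
F(\varphi,\theta)=\sum_kk^{-r}e^{ik\varphi}\Lambda(z_k)g_k(\theta)
$$
has squared $H^{s-1/2}(\mathbb T\times\mathbb S)$ norm at most $C\sum_k\|g_k\|^2$. We have $\sum_k\mathcal S_kg_k(x)=|x|^b\operatorname{Re}F(\zeta(x))$, and $\zeta$ maps $\Omega$ diffeomorphically onto half of $\mathbb T\times\mathbb S$. This proves the embedding on $\Omega$.

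The same multiplier bound gives $\|\mathcal S_kg\|_{H^{s-1/2}(\mathbb S)}\le C\|g\|$, and summing over $k$ proves the embedding on $\mathbb S$. The inequality $\|f\|_{\mathcal H}\le\|f\|_{\mathcal B}$ is immediate. ∎

### B.3 Two Truncations

For $f\in\mathcal F$, fix a representation with $\sum_k\|g_k\|\le C$, and let $f^\circ=\sum_{k\le N}\mathcal S_kg_k$. Then
$$
\|f-f^\circ\|_\infty\le CN^{-r}.\tag{10}
$$

We also truncate in frequency. For an integer $T\ge1$, let $W_T\subset L^2(\mu)$ be spanned by the functions $\cos(k\varphi)Y(\theta)$ and $\sin(k\varphi)Y(\theta)$, where $1\le k\le T$ and $Y$ is a spherical harmonic of degree at most $T$. Then $\dim W_T\asymp T^d$. Let $\psi_a^{\rm lo}(x,\cdot)$ be the projection of $\psi_a(x,\cdot)$ onto $W_T$, and put $\psi_a^{\rm hi}=\psi_a-\psi_a^{\rm lo}$.

**Lemma B.1.** *The functions $\psi_a^{\rm lo}(\cdot,\zeta)$ all lie in one space $E_T$ of dimension at most $CT^d$. For every $x\in\Omega$,*
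$$
\int\psi_a^{\rm hi}(x,\zeta)^2d\mu(\zeta)\le C|a|^2T^{-2r}.
$$
*If $P$ is regular, then also $\|\psi_a^{\rm hi}(\cdot,\zeta)\|_P^2\le C|a|^2T^{-2r}$ for every $\zeta$.*

*Proof.* Let $Z_\ell$ be the reproducing kernel of the harmonics of degree $\ell$. Their dimension is $n_\ell\le C(1+\ell)^{d-2}$. We have
$$
\psi_k(x,\zeta)=k^{-r}|x|^b\sum_\ell\operatorname{Re}\big[\Lambda_\ell(z_k)e^{ik(\varphi+\omega\log|x|)}\big]Z_\ell(\theta,\hat x).
$$
The low part consists of the terms with $k,\ell\le T$. We may therefore take $E_T=\{|x|^bF(\zeta(x)):F\in W_T\}$. By orthogonality and (3), the integral of the squared high part is at most
$$
\sum_ka_k^2\sum_{\ell:\,k+\ell>T}n_\ell\,k^{-2r}|\Lambda_\ell(z_k)|^2\le C\sum_ka_k^2\sum_{\ell:\,k+\ell>T}(k+\ell)^{-2r-1}\le C|a|^2T^{-2r}.
$$
Apart from the factor $|x|^b\le1$, the expansion is symmetric in $\zeta$ and $\zeta(x)$. For regular $P$, the law of $\zeta(x)$ has bounded density with respect to $\mu$. This gives the last claim. ∎

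## C DEFERRED PROOFS IN SECTION 4

Throughout, $\chi$ is a smooth function that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. To construct elements of $\mathcal F$, we specify $\sigma$ and a function $u$ supported in the unit ball, and let $v$ be $u$ divided by the Gaussian density. This changes derivative bounds only by constant factors. The cutoff $\chi$ has no effect on $f$, since $|w^\top x|\le1$ on the support of $u$.

### C.1 Proof of Theorem 4.1

**Upper bound.** We use successive batches of features, each correcting the low-frequency error of the previous one. This is in the spirit of multilevel Monte Carlo approximation (Krieg, 2019). We may assume that $M$ is large.

Since $d,r\ge2$, we have $s/d\le3r/4$, so the error in (10) is at most $CM^{-s/d}$. By (5), $f^\circ=\int\psi_aV_0\,d\mu$ with $a\in\mathbb R^N$ and $|a|,\|V_0\|\le C$. For a finite signed measure $\nu$, write $\Psi\nu=\int\psi_a(\cdot,\zeta)\,d\nu(\zeta)$, and define $\Psi^{\rm hi}$ similarly. We identify a function $V$ with the measure $V\mu$.

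Form $J=\lceil s\log_2M\rceil$ disjoint batches of $M_0=\lfloor M/J\rfloor$ features. Choose $T$ with $T^d\asymp M_0$ and $\dim W_T\le p_0M_0/4$. The projection $\Pi$ onto $W_T$ extends to measures through its reproducing kernel. Since $W_T$ is invariant under rotations of $\mathbb T$ and $\mathbb S$, we have $\|\Pi\delta_\zeta\|^2=\dim W_T$ for every $\zeta$.

With $\zeta_m=\zeta(w_m)=(\varphi_m,\theta_m)$, define recursively
$$
\nu_j=\frac1{M_0}\sum_{m\in\text{batch }j}\frac{V_{j-1}(\zeta_m)}{p(\varphi_m)}\,\delta_{\zeta_m},\qquad V_j=\Pi(V_{j-1}-\nu_j).
$$
Given the earlier batches, $\nu_j$ is an average of i.i.d. terms with mean $V_{j-1}$. Bounding variances by second moments and using Lemma B.1 gives
$$
\mathbb E\|V_j\|^2\le\frac{\dim W_T}{p_0M_0}\,\mathbb E\|V_{j-1}\|^2\le\frac14\,\mathbb E\|V_{j-1}\|^2,
$$
$$
\mathbb E\|\Psi^{\rm hi}(V_{j-1}-\nu_j)\|_P^2\le\frac{CT^{-2r}}{M_0}\,\mathbb E\|V_{j-1}\|^2 .
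$$
Moreover, $\Psi(V_{j-1}-\nu_j)=\Psi V_j+\Psi^{\rm hi}(V_{j-1}-\nu_j)$. Summing over $j$ yields
$$
\mathbb E\Big\|f^\circ-\sum_{j\le J}\Psi\nu_j\Big\|_P\le C2^{-J}+\frac{CT^{-r}}{\sqrt{M_0}}\sum_j2^{-j}\le CM_0^{-s/d}.
$$
The function $\sum_j\Psi\nu_j$ has the form (1), which proves the upper bound.

**A family with one activation.** Fix $h_0\ge2$ so large that $\Omega$ contains an axis-parallel cube $Q$ of side $2\pi/h_0$. Let $\varpi$ be a smooth even probability density supported in the unit ball. Then $\hat\varpi(x)=\int\varpi(w)\cos(w^\top x)\,dw$ lies in $[\cos1,1]$ on $\Omega$.

For large $T$, let $I$ be the set of vectors $j$ with positive integer entries and $|h_0j|\le T-1$. Its size is $K\asymp T^d$. For $\epsilon\in\{\pm1\}^I$, take
$$
\sigma(t)=cT^{-\alpha}\chi(t)\cos(Tt),\qquad u(w)=cT^{-\beta}\sum_{j\in I}\epsilon_j\,\varpi(Tw-h_0j).
$$
The bumps do not overlap, so for small $c$ this defines a function in $\mathcal F$, namely
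$$
f_\epsilon(x)=\kappa\,\hat\varpi(x)\sum_{j\in I}\epsilon_j\cos(h_0j^\top x),\qquad\kappa=c^2T^{-r-d}.
$$
The cosines are orthogonal on every translate of $Q$. Covering $\Omega$ by finitely many translates gives $\|f_\epsilon\|_P^2\le CT^{-2s}$.

Let $\ell_j(f)$ be the coefficient of $\cos(h_0j^\top x)$ in the Fourier series of $f/\hat\varpi$ on $Q$. Then $\ell_j(f_\epsilon)=\kappa\epsilon_j$. By Bessel's inequality, every $f\in L^2(P)$ satisfies
$$
\|f-f_\epsilon\|_P^2\ge cT^{-2s}\cdot\frac{\#\{j:\operatorname{sign}\ell_j(f)\ne\epsilon_j\}}K.\tag{11}
$$

**Lower bound.** We count sign patterns, as in Warren (1968) and Maiorov (1999). For fixed weights and any basis, each $\ell_j$ applied to the model is a quadratic polynomial in the $q=M+N$ parameters. By Lemma A.6, there are at most $(CK/q)^q$ sign patterns.

A uniformly random $\epsilon$ differs from a given pattern in fewer than $K/4$ places with probability at most $e^{-K/8}$. Choose $T$ so that $K/q$ lies between two sufficiently large constants. By (11), at least half of the $f_\epsilon$ are then at distance at least $cq^{-s/d}$ from the model class. Averaging over the weights gives the claim. ∎

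### C.2 Proof of Theorem 4.2

For regular $P$, the norm $\|\cdot\|_P$ is equivalent to the Hilbert norm
$$
\|f\|_0^2=\frac\omega\pi\int_{-\pi/\omega}^0\int_{\mathbb S}e^{-2bt}f(e^t\theta)^2\,d\theta\,dt .
$$
Distances and projections in this subsection refer to $\|\cdot\|_0$.

**Lemma C.1.** *There is $c_1>0$ with the following property. For integers $T\ge C$ and $1\le m\le T$, there are a space $\mathcal U$ of dimension at most $CT^d$, a number $\delta\asymp m^{-3/2}T^{-(s-1/2)}$, and a random function $f\in\mathcal F\cap\mathcal U$ with $\|f\|_0\le C\delta$, such that*
$$
\Pr\big(\operatorname{dist}(f,E)<\delta/2\big)\le2e^{-cm}
$$
*for every subspace $E$ of dimension at most $c_1T^d$.*

*Proof.* **Step 1. Construction.** Choose about $T^{d-1}$ smooth bumps $\varpi_i$ of height one on $\mathbb S$. Take them to be rotations of one another, supported in disjoint caps of radius $1/T$, with derivatives of order $j\le\beta$ bounded by $CT^j$. Then $\|\varpi_i\|^2\asymp T^{1-d}$.

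Every $g$ in their span satisfies $\|\nabla g\|\le CT\|g\|$. At least half of $\|g\|^2$ therefore lies in degrees at most $CT$. For $2T\le k<4T$, Lemma 3.1 gives
$$
\|\Lambda(z_k)g\|\asymp T^{-(d-1)/2}\|g\|.\tag{12}
$$

Divide the even integers in $[2T,4T)$ into $m$ groups, each of size at least $T/(2m)$. Independently for each $j\le m$, draw $k_j$ uniformly from group $j$, and let $g_j=\sum_i\epsilon_{ji}\varpi_i$ with independent random signs. Then $\|g_j\|\asymp1$.

Choose $\chi_2\in C_c^\infty((-\infty,0))$ with $\int\chi_2(t)e^{i\omega lt}dt=\mathbf 1_{l=0}$ for all integers $l$. For example, mollify the uniform density on an interval of length $2\pi/\omega$. Define
$$
\sigma(t)=\frac{c\,\chi(t)}{mT^\alpha}\sum_j\operatorname{Re}t_+^{z_{k_j}},\qquad
u(e^t\theta)=\frac{c\,\chi_2(t)e^{-(b+d)t}}{mT^\beta}\sum_j\cos(\omega k_jt)\,g_j(\theta).
$$
Since $b>\alpha$, the resulting function $f$ belongs to $\mathcal F$ when $c$ is small. In polar coordinates, the integral over $t$ removes all cross terms. For a constant $c'>0$,
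$$
f=c'm^{-2}T^{-(s-1/2)}\sum_jF_j,\qquad F_j=\mathcal R_{k_j}g_j,\qquad \mathcal R_kg=T^{\frac{d-1}2}\operatorname{Re}\big[|x|^{z_k}\Lambda(z_k)g(\hat x)\big].\tag{13}
$$

Regard $\mathcal R_k$ as an operator on the real span of the bumps. For distinct even $k$, the ranges of these operators are orthogonal. By (12), $\|\mathcal R_kg\|_0\asymp\|g\|$. Let $\mathcal U$ be the sum of the ranges. Then $F=\sum_jF_j$ satisfies $c_0\sqrt m\le\|F\|_0\le C\sqrt m$ for a constant $c_0>0$. Set $\delta=c'c_0m^{-3/2}T^{-(s-1/2)}$.

**Step 2. Concentration.** Let $\Pi_k$ be the projection onto the range of $\mathcal R_k$. The $F_j$ are independent and centered. Hence, for every function $G$,
$$
\mathbb E\langle F,G\rangle_0^2\le\frac{2m}T\sum_k\sum_i\langle\varpi_i,\mathcal R_k^*G\rangle^2\le\frac{Cm}{T^d}\sum_k\|\Pi_kG\|_0^2\le\frac{Cm}{T^d}\|G\|_0^2 .
$$
Summing over an orthonormal basis of $E$ gives $\mathbb E\|\Pi_EF\|_0^2\le Cc_1m$. For small $c_1$, the median of $\|\Pi_EF\|_0$ is therefore at most $c_0\sqrt m/4$.

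The $F_j$ are bounded and lie in fixed, mutually orthogonal spaces. By Lemma A.4, $\|\Pi_EF\|_0\le c_0\sqrt m/2$ except with probability $2e^{-cm}$. On this event, $\operatorname{dist}(F,E)\ge c_0\sqrt m/2$. ∎

To prove Theorem 4.2, apply the lemma with $m=\lceil C\log(2J)\rceil$ and $T=\lceil C'M^{1/d}\rceil$. For large $C'$, we have $m\le T$ and $M\le c_1T^d$. By a union bound, the random target is at distance at least $\delta/2$ from all the $E_j$ with probability at least $1/2$. Averaging over the target gives one fixed $f\in\mathcal F$ with this property. ∎

## D DEFERRED PROOFS IN SECTION 5

### D.1 Proof of Theorem 5.1

Let $T=\lceil n^{1/(2s+d)}\rceil$. Since $s/r\le3d/4$,
$$
n\lambda\asymp T^d,\qquad T^{-2r}\asymp n\lambda^2,\qquad N\le CT^{3d/4}.\tag{14}
$$
In particular $N\log n=o(n\lambda)$, which also shows that the width required in (a) is $o(n)$.

Let $f^\circ$ be the truncation of $f^*$ from (10), so $\|f^*-f^\circ\|_\infty\le C\sqrt\lambda$. For $(a,v)\in\mathcal V$, define
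$$
\Delta=f_{a,v}-f^\circ,\qquad \mathcal E^2=\|\Delta\|_n^2+\lambda|v|^2+\lambda,\qquad h=y-f_{a,v}.
$$
We show that $\mathcal E\le C\sqrt\lambda$ at the stated points. Steps 1 and 2 establish events that are uniform in $(a,v)$. Their total failure probability is at most $1/n$ for large $n$, and they include $\|\xi\|_n\le2$. The remaining steps are deterministic.

**Step 1. Uniform statistical bounds.** We claim that, for all $(a,v)\in\mathcal V$,
$$
|\langle\xi,\Delta\rangle_n|\le C\sqrt\lambda\,\mathcal E,\qquad\|\Delta\|_P\le C\mathcal E.\tag{15}
$$
Let $Q$ be either $P$ or the empirical measure of the inputs. Let $\Pi^\perp$ be the projection in $L^2(Q)$ onto the orthogonal complement of $E_T$. Consider the $N\times N$ Gram matrix of the functions $\Pi^\perp\phi_k(\cdot,w)$. Its norm is at most $C$ by (2), and its expectation over $w$ has norm at most $CT^{-2r}$ by Lemma B.1.

Apply Lemma A.2 with $t=T^{-2r}$ and $\eta=1$. Except with probability $2Ne^{-cT^d}$, the average of these matrices over $w_1,\dots,w_M$ has norm at most $CT^{-2r}$. On this event, for every $|a|\le2$, the map $v\mapsto\Pi^\perp f_{a,v}$ has squared Hilbert–Schmidt norm at most $CT^{-2r}$.

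The operator $\mathcal A_a(v,t)=f_{a,v}-tf^\circ$ differs from this map by an operator of rank at most $\dim E_T+1$. Its singular values as a map into $L^2(Q)$ thus satisfy
$$
\sum_j\min(\varsigma_j^2,\lambda)\le CT^d\lambda+CT^{-2r}\le Cn\lambda^2.\tag{16}
$$

Fix $a$, and note that $\Delta=\mathcal A_a(v,1)$. For $Q=P$, Lemma A.3 gives the second bound in (15) for all $v$, except with probability $Ce^{-cn\lambda}$. For the empirical measure, Cauchy–Schwarz gives
$$
|\langle\xi,\Delta\rangle_n|\le\big|(\mathcal A_a^*\mathcal A_a+\lambda I)^{-1/2}\mathcal A_a^*\xi\big|\cdot\mathcal E .
$$
Given the inputs and weights, the vector on the right is Gaussian. Its covariance has norm at most $1/n$ and, by (16), trace at most $C\lambda$. By Lemma A.1, its length is at most $C\sqrt\lambda$ except with probability $e^{-n\lambda}$.

Now take a union bound over a $\lambda$-net of $\{|a|\le2\}$ of size at most $(5/\lambda)^N$. This is allowed by (14). Moving $a$ by $\lambda$ changes $\Delta$ by at most $C\lambda|v|\le C\sqrt\lambda\,\mathcal E$ in the supremum norm. Hence (15) extends from the net to all $a$.

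**Step 2. The gradient matrix has nearly orthogonal rows.** We first show that
$$
\sup_{w\neq0}\sum_{k\le N}\langle\xi,\phi_k(\cdot,w)\rangle_n^2\le C\lambda.\tag{17}
$$
The sum is at most $|\Xi(\theta)|^2/p_0$, where $\Xi_k(\theta)=k^{-r}n^{-1}\sum_i\xi_i(\theta^\top x_i)_+^{z_k}$. For fixed inputs and $\theta$, the vector $\Xi(\theta)$ is Gaussian with $\mathbb E|\Xi(\theta)|^2\le C/n$. Thus $|\Xi(\theta)|\le\sqrt\lambda$ except with probability $e^{-cn\lambda}$. Also, $\Xi$ is $C\|\xi\|_n$-Lipschitz, because $b>1$ and $\sum_kk^{-2r}|z_k|^2<\infty$. A union bound over a $\sqrt\lambda$-net of $\mathbb S$ proves (17).

Condition on data satisfying (17). Let $H=(\mathbb R^n,\langle\cdot,\cdot\rangle_n)\oplus\mathbb R$, and define $Y(w)\in H^N$ by
$$
Y_k(w)=\big(\phi_k(\cdot,w),\ \lambda^{-1/2}\langle\xi,\phi_k(\cdot,w)\rangle_n\big).
$$
The extra coordinate gives finer control in the direction of the noise. By (2) and (17), $|Y(w)|^2\le C$, and $\Sigma=\mathbb E_w[Y\otimes Y]$ is block diagonal in $k$. Let $\widehat\Sigma=M^{-1}\sum_mY(w_m)\otimes Y(w_m)$.

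Take $\eta=\frac12N^{-1/2}$ in case (a), and $\eta=\sqrt\lambda\le\frac12$ in case (b). By Lemma A.2 and the assumption on $M$, except with probability $n^{-2}$,
$$
\big\|(\Sigma+\lambda I)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\lambda I)^{-1/2}\big\|\le\eta.\tag{18}
$$

For a given $(a,v)$, define the $N\times M$ matrix $G_{km}=M^{-1/2}\langle h,\phi_k(\cdot,w_m)\rangle_n$. Then
$$
\nabla_aL=-Gv,\qquad\nabla_vL=\lambda v-G^\top a .
$$
Put
$$
\vartheta^2=\lambda\|h-\xi\|_n^2+\lambda^2,\qquad\gamma_k^2=\mathbb E_w\langle h,\phi_k(\cdot,w)\rangle_n^2+\vartheta^2,\qquad\Gamma=\operatorname{diag}(\gamma_k),
$$
where the expectation is over a fresh $w$, with $h$ held fixed.

The vector $\bar h=(h-\xi,\sqrt\lambda)\in H$ satisfies $\langle\bar h,Y_k(w)\rangle=\langle h,\phi_k(\cdot,w)\rangle_n$. For $u\in\mathbb R^N$, the quadratic forms of $\widehat\Sigma$ and $\Sigma+\lambda I$ at $u\otimes\bar h$ are therefore $|G^\top u|^2$ and $|\Gamma u|^2$, respectively. Hence (18) implies
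$$
GG^\top+\vartheta^2I=\Gamma(I+Z)\Gamma,\qquad\|Z\|\le\eta,\tag{19}
$$
for some symmetric matrix $Z$. This holds at every $(a,v)$.

**Step 3. Stationarity controls every basis function.** Let $A=\lambda|v|+\vartheta$. We claim that, at the points in the theorem,
$$
\max_k\gamma_k\le CA.\tag{20}
$$
The first-order conditions are
$$
Gv=\kappa a-\nu+\epsilon_a,\qquad\lambda v=G^\top a+\epsilon_v.\tag{21}
$$
Here $\kappa\ge0$, and $\kappa=0$ unless $|a|=2$. In case (a), $\nu\ge0$ is supported on the coordinates with $a_k=N^{-1/2}$, and $|\epsilon_a|,|\epsilon_v|\le\lambda N^{-1/2}$. In case (b), $\nu$, $\epsilon_a$ and $\epsilon_v$ vanish.

Since $\vartheta\ge\lambda$, we have $|G^\top a|\le A$. By (19), $\frac12|\Gamma a|^2\le A^2+4\vartheta^2$, so $|\Gamma a|\le4A$. Applying (19) to $a$ and substituting (21) gives
$$
\Gamma^2a=\kappa'a-\lambda\nu+\Gamma\varrho,\tag{22}
$$
where
$$
\kappa'=\lambda\kappa+\vartheta^2,\qquad\varrho=-Z\Gamma a+\lambda\Gamma^{-1}\epsilon_a-\Gamma^{-1}G\epsilon_v .
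$$

*Case (a).* We have $\|\lambda\Gamma^{-1}\|\le1$, and $\|\Gamma^{-1}G\|^2\le3/2$ by (19). Thus $|\varrho|\le5AN^{-1/2}$.

If $\kappa=0$, then $\kappa'\le A^2$. Otherwise $|a|=2$. Let $a'$ be obtained from $a$ by setting to zero the coordinates equal to $N^{-1/2}$. Then $a'^\top a\ge3$, $a'^\top\nu=0$ and $|\Gamma a'|\le4A$. Pairing (22) with $a'$ gives $3\kappa'\le16A^2+20A^2$. In both situations, $\kappa'\le12A^2$.

Divide the $k$th coordinate of (22) by $a_k\ge N^{-1/2}$ and use $\nu_k\ge0$. We obtain $\gamma_k^2\le12A^2+5A\gamma_k$, so $\gamma_k\le7A$.

*Case (b).* Now $|\varrho|\le4\eta A$. By (21), $\kappa|a|^2=\lambda|v|^2$. Since $\kappa=0$ or $|a|=2$, it follows that $\kappa'\le A^2$.

It suffices to consider $k$ with $\gamma_k\ge2A$. For such $k$, (22) gives $|a_k|\gamma_k\le6\eta A$, and hence $|a_k|\le3\eta$. We will perturb the model in this nearly unused coordinate.

For $u,u'\in\mathbb R^N$ and $g\in\mathbb R^n$, we have
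$$
\langle g,f_{u',G^\top u}\rangle_n=\big\langle u'\otimes(g,0),\ \widehat\Sigma\,(u\otimes\bar h)\big\rangle .
$$
The operator $\Sigma$ is block diagonal and has norm at most $C$. Together with (18), this gives
$$
\|f_{u',G^\top u}\|_n\le C\sum_j|u'_j||u_j|\gamma_j+C\eta|u'||\Gamma u|.\tag{23}
$$
Let $e_k$ be the $k$th coordinate vector, and put $\dot v=A\,G^\top e_k/(\lambda\gamma_k)$. Apply (23) with $(u',u)=(e_k,a)$ and with $(u',u)=(a,e_k)$. Since $\lambda v=G^\top a$, we get
$$
\|f_{e_k,v}\|_n+\|f_{a,\dot v}\|_n\le C\eta A/\lambda .
$$
By (19) and $\vartheta\le\gamma_k/2$, we have $\gamma_k^2/4\le|G^\top e_k|^2\le3\gamma_k^2/2$. Therefore
$$
|v|+|\dot v|\le CA/\lambda,\qquad e_k^\top G\dot v\ge A\gamma_k/(4\lambda).
$$

If $|a|<2$, then $(a,v)$ is an unconstrained local minimizer of $L$. If $|a|=2$, the rescaling $(a',v')\mapsto(2a'/|a'|,\,|a'|v'/2)$ preserves the predictor and maps a neighborhood of $(a,v)$ into $\mathcal V$. In that case $(a,v)$ is an unconstrained local minimizer of $\frac12\|y-f_{a',v'}\|_n^2+\frac\lambda8|a'|^2|v'|^2$.

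In either case, the second derivative along $(e_k,\dot v)$ is nonnegative. Using $\eta^2=\lambda$, this yields
$$
\frac{A\gamma_k}{2\lambda}\le2e_k^\top G\dot v\le\|f_{e_k,v}+f_{a,\dot v}\|_n^2+C\lambda(|v|^2+|\dot v|^2)\le\frac{CA^2}\lambda .
$$
This proves (20).

**Step 4. The risk bound.** Since $h-\xi=f^*-f^\circ-\Delta$, we have $A\le C\sqrt\lambda\,\mathcal E$. By (4) and Cauchy–Schwarz, $|\langle h,\mathcal S_kg\rangle_n|\le\sqrt2\,\gamma_k\|g\|$. The $\ell_1$ bound of Theorem 3.2 and (20) now give
$$
|\langle h,f^\circ\rangle_n|\le C\max_k\gamma_k\le C\sqrt\lambda\,\mathcal E.
$$
By (21), $\langle h,f_{a,v}\rangle_n=a^\top Gv\ge\lambda|v|^2-\lambda|v|$. Insert these bounds and (15) into the identity
$$
\|\Delta\|_n^2+\langle h,f_{a,v}\rangle_n=\langle\xi,\Delta\rangle_n+\langle f^*-f^\circ,\Delta\rangle_n+\langle h,f^\circ\rangle_n .
$$
Since $\lambda$ and $\lambda|v|$ are at most $\sqrt\lambda\,\mathcal E$, we obtain $\mathcal E^2\le C\sqrt\lambda\,\mathcal E$. Thus $\mathcal E\le C\sqrt\lambda$. The second bound in (15), together with (10), gives $\|f_{a,v}-f^*\|_P\le C\sqrt\lambda$. ∎

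### D.2 Proof of Corollary 5.2

Work on the event of Theorem 5.1(a). The initial loss is at most $C$. On the corresponding sublevel set, $|v|\le C\lambda^{-1/2}$ and $|\nabla_vL|\le C$. On the convex set $\{|a|\le2,\ |v|\le C\lambda^{-1/2}+1\}$, the Hessian of $L$ has norm at most $C/\lambda$.

Let $t=c\lambda$ with $c$ small, and denote the iterates by $u_j$. A step from the sublevel set stays inside this convex set. By induction, the usual descent inequality holds at every step:
$$
L(u_{j+1})\le L(u_j)-\frac{|u_{j+1}-u_j|^2}{2t}.
$$
The vector $(u_j-u_{j+1})/t-\nabla L(u_j)$ lies in the normal cone at $u_{j+1}$. Hence $u_{j+1}$ is $(2|u_{j+1}-u_j|/t)$-stationary.

Each step that ends at a point which is not $\varepsilon$-stationary therefore lowers $L$ by at least $t\varepsilon^2/8$. With $\varepsilon=\lambda N^{-1/2}$, there are at most $CN\lambda^{-3}$ such steps. ∎

### D.3 Proof of Theorem 5.3

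The functions $f_\epsilon$ of Appendix C.1 all have the same activation. By (11) and Lemma A.5, at least $e^{cT^d}$ of them have mutual squared distances between $cT^{-2s}$ and $CT^{-2s}$. Take $T=\lceil C'n^{1/(2s+d)}\rceil$ with $C'$ large, and apply the second part of Lemma A.5. ∎

### D.4 Proof of Theorem 5.4

Let $m=\lceil C\log(2J)\rceil$ and $T=\lceil C'n^{1/(2s-1+d)}\rceil$, with $C'$ large enough that $m\le T$. Draw the target $f$ from Lemma C.1, independently of the inputs, the noise and the auxiliary randomness. Then $n\delta^2\le CT^d$.

We work in the norm $\|\cdot\|_0$. Projecting onto $\mathcal U$ preserves linearity and does not increase the error, so we may assume that the estimators take values in $\mathcal U$. Put $K=\lfloor c_1T^d/3\rfloor$.

Let $R:\mathcal U\to\mathbb R^n$ be evaluation at the inputs, with the ordinary Euclidean norm on $\mathbb R^n$. Then $\mathbb E\|R\|_{\rm HS}^2\le CnT^d$. By Markov's inequality and the singular value decomposition, with probability at least $3/4$ we can write
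$$
R=R'+R'',\qquad\operatorname{rank}R'\le K,\qquad\|R''\|^2\le Cn .
$$
Condition on such inputs and on the auxiliary randomness. Each estimator now has the form $\hat f=F_0+\Phi(Rf+\xi)$ for a fixed linear map $\Phi:\mathbb R^n\to\mathcal U$. Let $t=\kappa\delta T^{-d/2}$, where $\kappa>0$ is a small constant. We distinguish two cases.

*Case 1: $\Phi$ has at least $K$ singular values greater than $t$.* Condition on $f$ and project onto the corresponding $K$ left singular vectors. By Lemma A.1, except with probability $e^{-K/16}$,
$$
\|\hat f-f\|_0^2\ge t^2K/2\ge c\kappa^2\delta^2 .
$$

*Case 2: $\Phi=\Phi'+\Phi''$, with $\operatorname{rank}\Phi'\le K$ and $\|\Phi''\|\le t$.* Let $E$ be spanned by $F_0$ and the ranges of $\Phi'$ and $\Phi''R'$. This space does not depend on $f$ or $\xi$, and $\dim E\le2K+1\le c_1T^d$. By Lemma A.1, $\|\Phi''\xi\|_0\le CtT^{d/2}$ except with probability $e^{-T^d}$. On this event,
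$$
\operatorname{dist}(\hat f,E)\le\|\Phi''R''f\|_0+\|\Phi''\xi\|_0\le Ct\sqrt n\,\delta+CtT^{d/2}\le C\kappa\delta\le\delta/4,
$$
provided that $\kappa$ is small. Lemma C.1 then gives $\|\hat f-f\|_0\ge\delta/4$, except with a further probability $2e^{-cm}$.

In both cases, the error is at least $c\delta$ outside an event of conditional probability $3e^{-cm}$. By the choice of $m$, this holds for all $J$ estimators with conditional probability at least $3/4$. The overall probability is at least $9/16$. Averaging over $f$ gives a fixed target, and $\delta^2\asymp m^{-3}T^{-(2s-1)}$ gives the stated bound. ∎

### D.5 Proof of Proposition 5.5

By Theorem 3.2, the restrictions of $\mathcal F$ to the sphere are bounded in $H^{s-1/2}(\mathbb S)$. This is a reproducing kernel Hilbert space with eigenvalues of order $j^{-(2s-1)/(d-1)}$. Ridge regression in it attains the stated rate (Caponnetto and De Vito, 2007).

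For the lower bound, use the construction of Lemma C.1 with $m=1$ and the fixed frequency $k=2T$. For $g_\epsilon=\sum_i\epsilon_i\varpi_i$, put $G_\epsilon=c'T^{-r}\Lambda(z_k)g_\epsilon$. By (13), $\operatorname{Re}G_\epsilon$ is the restriction to $\mathbb S$ of a function in $\mathcal F$. Replacing $\cos(\omega kt)$ by $-\sin(\omega kt)$ in the definition of $u$ shows the same for $\operatorname{Im}G_\epsilon$.

By (12) and Lemma A.5, there are $J\ge e^{cT^{d-1}}$ functions $G_\epsilon$ with mutual distances between $\delta$ and $C\delta$, where $\delta\asymp T^{-(s-1/2)}$. Take maximal $\delta/3$-separated subsets of their real parts and of their imaginary parts. Two different $G_\epsilon$ cannot have the same nearest point in both subsets, since their distance would then be at most $2\sqrt2\,\delta/3<\delta$. One of the subsets therefore has at least $\sqrt J$ elements. Apply Lemma A.5 to this subset, with $T=\lceil C'n^{1/(2s+d-2)}\rceil$ and $C'$ large. ∎
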